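\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, a4wide}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The optimal spectral estimate along the heat flow\\ of a log-concave measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the optimal dimension-free form, up to universal constants, of the spectral estimate behind the Klartag--Lehec polylogarithmic bounds, for log-concave measures with a smooth, positive density. Our examples show that the operator inequality $P_sQ_s\geq e^{sL}$, which Klartag and Lehec left open, fails even up to a constant factor and even on linear functions of non-isotropic measures.
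\end{abstract}

\section{Introduction}

A log-concave measure offers two natural ways of blurring a function. One may run the Langevin diffusion, or one may observe the argument of the function through Gaussian noise and take a conditional expectation. The first procedure governs the spectral gap, and the second is Eldan's stochastic localization \cite{E}. The polylogarithmic bounds of Klartag and Lehec \cite{KL} for the slicing and Kannan--Lov\'asz--Simonovits (KLS) problems rest on a comparison between the two. In this paper we determine how far this comparison can be improved.

As in \cite{KL}, we work with probability measures $\mu$ in $\RR^n$ of density $e^{-V}$, where $V:\RR^n\to\RR$ is smooth and convex. We call such measures \emph{admissible}. The operator $L=\Delta-\nabla V\cdot\nabla$ has a self-adjoint closure in $L^2(\mu)$. Write $-L=\int\lambda\,dE_\lambda$, and let $\nu_f$ be the spectral measure of $f\in L^2(\mu)$, so that $\nu_f([0,\lambda])=\langle E_\lambda f,f\rangle$. Let $\gamma_s$ be the centered Gaussian density of covariance $s\cdot\id$. The heat operator $P_sh=h*\gamma_s$ maps $L^2(\mu*\gamma_s)$ to $L^2(\mu)$, and its adjoint is denoted by $Q_s$. If $X$ has law $\mu$ and $G$ is an independent standard Gaussian vector, then
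$$ u_f(s):=\|Q_sf\|^2_{L^2(\mu*\gamma_s)}=\langle P_sQ_sf,f\rangle=\EE\left(\EE[f(X)\mid X+\sqrt sG]\right)^2. $$
A \emph{profile} is a continuous, non-increasing, log-convex function $u:[0,\infty)\to(0,\infty)$. It follows from Klartag and Putterman \cite[Theorem 2.4]{KP} that $u_f$ is a profile whenever $f\neq0$.

The proof of \cite[Proposition 2.1]{KL} shows that a centered function $f$ of norm one satisfies
\begin{equation}\label{eq_KL}
\langle E_\lambda f,f\rangle\leq4\left(u_f(s)+s\lambda\right)\qquad(s,\lambda>0).
\end{equation}
Remark 3.3 of \cite{KL} raises the possibility that
\begin{equation}\label{eq_conj}
P_sQ_s\geq e^{sL},
\end{equation}
which would remove the error term $s\lambda$, and it establishes a tracial version of (\ref{eq_conj}). Jambulapati, Lee and Vempala \cite{JLV} improved the exponents of \cite{KL} while keeping (\ref{eq_KL}) as it is. Klartag and Ordentlich \cite{KO} showed that the supremum of $u_f(s)$ over centered unit vectors $f$ lies between $e^{-s/C_P(\mu)}$ and $(1+s/C_P(\mu))^{-1}$, where $C_P(\mu)$ is the Poincar\'e constant. Since then the slicing, thin-shell and KLS problems have all been solved; see Chen and Klartag \cite{CK} for the sharp thin-shell bound, and Bizeul, Klartag and Lehec \cite{BKL}, building on work of Song and Zhang, for the KLS theorem and its history. To our knowledge, both (\ref{eq_conj}) and the optimal form of (\ref{eq_KL}) have remained open.

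Our main result is an inequality between $\nu_f$ and $u_f$, together with examples showing that the profile imposes no further restriction on the mass at low frequencies.

\begin{theorem}\label{thm_main}
There are universal constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For any admissible $\mu$, any $f\in L^2(\mu)$ and any $s>0$,
\begin{equation}\label{eq_main}
\int\min\{s,1/\lambda\}^2\,d\nu_f(\lambda)\leq C\int_0^sr\,u_f(r)\,dr.
\end{equation}
\item[(ii)] Let $u$ be a profile and let $\nu$ be a finitely supported measure on $(0,\infty)$ with
$$ \int\min\{s,1/\lambda\}^2\,d\nu(\lambda)\leq\int_0^sr\,u(r)\,dr\qquad\text{for all }s>0. $$
Then for any $T>0$ there exist a dimension $n$, an admissible $\mu$ in $\RR^n$ and a centered $f\in L^2(\mu)$ such that
$$ u_f\leq u\ \text{ on }[0,T]\qquad\text{and}\qquad\nu_f([0,\lambda])\geq c\,\nu([0,\lambda])\ \text{ for all }\lambda>0. $$
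The function $f$ may be taken to be linear. Alternatively, when $\nu$ has a single atom, the covariance of $\mu$ may be taken to be a scalar matrix.
\end{enumerate}
\end{theorem}

Using the value of $u_f$ at a single time, we obtain the optimal form of (\ref{eq_KL}) in the entire range of its parameters. Here $A\asymp B$ means $cA\leq B\leq CA$ for universal $c,C>0$.

\begin{corollary}\label{cor_single}
Let $s,\lambda>0$ and $0<\delta<1$. Consider all admissible $\mu$, in all dimensions, and all centered $f$ with $\|f\|_{L^2(\mu)}\leq1$ and $u_f(s)\leq\delta$. Then
$$ \sup\,\langle E_\lambda f,f\rangle\asymp\min\left\{1,\ \delta+\left(\frac{s\lambda}{\log(e/\delta)}\right)^2\right\},\qquad\sup\,\langle e^{sL}f,f\rangle\asymp\frac1{\log^2(e/\delta)}. $$
The same holds if we restrict either to linear $f$, or to $\mu$ with a scalar covariance matrix.
\end{corollary}

Inequality (\ref{eq_conj}) predicts that the second supremum is at most $\delta$, so it is false. The first supremum shows that no inequality $P_sQ_s\geq c\,e^{CsL}$ holds either. After averaging in time, (\ref{eq_conj}) survives exactly up to order two.

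\begin{corollary}\label{cor_average}
Let $\beta>0$. There exists $c_\beta>0$ such that
$$ \int_0^\infty s^{\beta-1}e^{-s}P_sQ_s\,ds\geq c_\beta\int_0^\infty s^{\beta-1}e^{-s}e^{sL}\,ds $$
for all admissible measures in all dimensions if and only if $\beta\leq2$.
\end{corollary}

The same examples settle a question concerning the $H^{-1}$-inequality of \cite{K,BK}, another ingredient of \cite{KL}. Remark 6.2 of \cite{KL} observes that $|\nabla e^{sL}f|^2\leq|e^{sL}\nabla f|^2$ holds after integration in space and time, and suspects that it fails pointwise. It fails at a fixed time even after integration in space, by the following amount.

\begin{theorem}\label{thm_gradient}
Let $s>0$ and $0<\delta<1$. Consider all admissible $\mu$, in all dimensions, and all $f\in H^1(\mu)$ with $\|\nabla f\|_{L^2(\mu)}\leq1$ and $\|e^{sL}\nabla f\|^2_{L^2(\mu)}\leq\delta$. Then
$$ \sup\,\|\nabla e^{sL}f\|_{L^2(\mu)}^2\asymp\frac1{\log(e/\delta)}. $$
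The same holds if we restrict to $\mu$ with a scalar covariance matrix.
\end{theorem}

In our examples one coordinate is, roughly, the maximum of many others. The number of coordinates that come close to this maximum is correlated with a low-frequency function, while its image under $L$ is forgotten exponentially fast under Gaussian noise. The instability of maxima under noise is a familiar theme, see Chatterjee \cite{C}. Linear examples are obtained from the suspension construction of \cite{BKL}. The proof of (\ref{eq_main}) uses a dimension-free square function estimate in the spirit of Dorronsoro \cite{D}, with the localized measures in the role of balls. A classical precedent for a threshold at two derivatives is the behavior of the Neumann problem near an obtuse corner of a convex polygon \cite{G}.

\medskip
Below, $c,C,c_1,\ldots$ are positive universal constants that may differ between occurrences. Unmarked norms and scalar products of functions are those of $L^2(\mu)$, and $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. Operators act on vector fields coordinate-wise.

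\section{Profiles and spectral measures}

Let $\mu$ be admissible. The space $C_c^\infty$ is a core for $L$ \cite[Corollary 3.2.2]{BGL} and is dense in $H^1(\mu)$ \cite{BK}. For $f\in H^1(\mu)$ we have $\|\nabla f\|^2=\int\lambda\,d\nu_f$. Bochner's formula and the convexity of $V$ give
\begin{equation}\label{eq_bochner}
\|\nabla^2g\|\leq\|Lg\|\qquad(g\in C_c^\infty).
\end{equation}
For a centered $w$, let $\|w\|_{H^{-1}(\mu)}$ be the supremum of $\langle w,\eta\rangle$ over $\eta\in C_c^\infty$ with $\|\nabla\eta\|\leq1$. The $H^{-1}$-inequality \cite[Proposition 10]{BK} states that if $h\in H^1(\mu)$ is smooth and $\int\nabla h\,d\mu=0$, then
\begin{equation}\label{eq_H}
\var_\mu(h)\leq\sum_b\|\partial_bh\|^2_{H^{-1}(\mu)}.
\end{equation}

We shall use three elementary operations. Dilating $\mu$ by a factor $\kappa$ multiplies times by $\kappa^2$ and divides frequencies by $\kappa^2$. If $\mu$ is a product and $f$ is a sum of centered functions of the separate factors, then each of $\nu_f$, $u_f(r)$ and $\|e^{rL}\nabla f\|^2$ is the sum of the corresponding quantities for the summands. Lastly,
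\begin{equation}\label{eq_perturb}
\left|\sqrt{u_f}-\sqrt{u_g}\right|\leq\|f-g\|,\qquad\|\nu_f-\nu_g\|_{TV}\leq\|f-g\|\left(\|f\|+\|g\|\right).
\end{equation}

The upper bounds come from the following two estimates. The second is just a resolvent form of (\ref{eq_H}), with the same proof as in \cite{K,BK}.

\begin{proposition}\label{prop_upper}
For an admissible $\mu$, and for $f\in L^2(\mu)$ and $f\in H^1(\mu)$ respectively,
$$ \int\frac{d\nu_f(\lambda)}{(1+\lambda)^2}\leq C\int_0^1r\,u_f(r)\,dr,\qquad\int\frac{\lambda\,d\nu_f(\lambda)}{1+\lambda}\leq C\int_0^1\|e^{rL}\nabla f\|^2\,dr. $$
\end{proposition}

A single construction serves for both lower bounds. For a centered $\psi$ in the domain of $L$, set
$$ U_1(r)=\|e^{rL}\nabla\psi\|^2,\qquad U_2(r)=u_{L\psi}(r),\qquad d\omega_p(\lambda)=\lambda^p\,d\nu_\psi(\lambda)\quad(p=1,2). $$
Note that $\omega_2=\nu_{L\psi}$.

\begin{proposition}\label{prop_example}
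Let $T>0$, let $\alpha_1,\ldots,\alpha_J\geq1$, and let $w_1,\ldots,w_J>0$ have sum one. There exist an isotropic, admissible $\mu$ with $\nabla^2V>0$ everywhere and a centered $\psi$ in the domain of $L$ such that $\nu_\psi([c,\Lambda])\geq c$ and
\begin{equation}\label{eq_decay}
U_p(r)\leq C\sum_jw_j\,\alpha_j^{2p}\,e^{-c\alpha_j^2r}\qquad(0\leq r\leq T,\ p=1,2).
\end{equation}
Here $0<c\leq1\leq\Lambda$ and $C>0$ are universal constants.
\end{proposition}

\begin{corollary}\label{cor_block}
Let $p\in\{1,2\}$ and $\lambda,T>0$. Given finitely many $a_j>0$ and $\tau_j\in(0,1/\lambda]$, there exist an admissible $\mu$ with a scalar covariance matrix and with $\nabla^2V>0$, and a centered $\psi$ in the domain of $L$, such that
$$ U_p(r)\leq\sum_ja_je^{-r/\tau_j}\quad(0\leq r\leq T),\qquad\omega_p([0,\lambda])\geq c_1\sum_ja_j(\lambda\tau_j)^p. $$
\end{corollary}

\begin{proof}
A dilation, together with a rescaling of $\psi$, reduces matters to $\lambda=\Lambda$. With the constants of Proposition \ref{prop_example}, take $\alpha_j^2=1/(c\tau_j)\geq1$, $M=\sum_ja_j\alpha_j^{-2p}$ and $w_j=a_j\alpha_j^{-2p}/M$. Multiply the resulting $\psi$ by $\sqrt{M/C}$. The bound on $U_p$ follows, and $\omega_p([0,\Lambda])\geq c^{p+1}M/C$.
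\end{proof}

The last ingredient says that linear functions can imitate all others.

\begin{proposition}\label{prop_linear}
Let $\mu$ be admissible with $\nabla^2V>0$ everywhere, and let $f\in L^2(\mu)$ be centered. There is a sequence of admissible measures, in varying dimensions, and of centered linear functions $\ell_i$, such that $u_{\ell_i}\to u_f$ uniformly on compact subsets of $[0,\infty)$ and $\nu_{\ell_i}\to\nu_f$ weakly.
\end{proposition}

These three propositions are proved in Sections \ref{sec_upper}, \ref{sec_example} and \ref{sec_linear}. They are assembled in Section \ref{sec_proof}.

\section{Quadratic approximation along stochastic localization}\label{sec_upper}

Here we prove Proposition \ref{prop_upper}. Let $X$ have law $\mu$, let $(W_t)$ be an independent Brownian motion, and set $\theta_t=tX+W_t$. For $j\geq0$, let $\cF_j$ be generated by $(\theta_t)_{t\leq4^j}$, and write $\EE_j$ for the conditional expectation given $\cF_j$. The conditional law $\mu^{(j)}$ of $X$ has a density proportional to
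$$ \exp\left(\theta_{4^j}\cdot x-4^j|x|^2/2-V(x)\right). $$
Hence $\EE(\EE_jf(X))^2=u_f(4^{-j})$. By the Brascamp--Lieb inequality,
\begin{equation}\label{eq_BL}
\var_{\mu^{(j)}}(h)\leq4^{-j}\int|\nabla h|^2\,d\mu^{(j)}.
\end{equation}
Also $X=\lim_{t\to\infty}\theta_t/t$ is measurable with respect to $\bigvee_j\cF_j$.

Fix $g\in C_c^\infty$. Let $g_j$ be the random polynomial of degree at most two for which $h_j=g-g_j$ satisfies
$$ \int h_j\,d\mu^{(j)}=0,\qquad\int\nabla h_j\,d\mu^{(j)}=0,\qquad\int\nabla^2h_j\,d\mu^{(j)}=0. $$
Its coefficients are $\cF_j$-measurable and have moments of all orders. Its Hessian is the martingale $S_j=\EE_j\nabla^2g(X)$.

\begin{lemma}\label{lem_square}
We have
$$ \sum_{j\geq0}16^j\,\EE h_j(X)^2\leq\sum_{j\geq0}4^j\,\EE|\nabla h_j(X)|^2\leq4\|\nabla^2g\|^2. $$
\end{lemma}

\begin{proof}
The left inequality follows from (\ref{eq_BL}). For a bounded function $w$, put $d_i(w)=\EE_{i+1}w(X)-\EE_iw(X)$. If $\eta\in C_c^\infty$ and $i\geq j$, then by (\ref{eq_BL}),
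$$ \EE_jd_i(\eta)^2\leq\EE_j\var_{\mu^{(i)}}(\eta)\leq4^{-i}\int|\nabla\eta|^2\,d\mu^{(j)}. $$
Martingale increments are orthogonal, so $\cov_{\mu^{(j)}}(w,\eta)=\sum_{i\geq j}\EE_j[d_i(w)d_i(\eta)]$. Let $\eta$ range over a countable $C^1$-dense subset of $C_c^\infty$. We find that almost surely,
$$ \|w-\EE_jw(X)\|^2_{H^{-1}(\mu^{(j)})}\leq\Big(\sum_{i\geq j}2^{-i}\sqrt{\EE_jd_i(w)^2}\Big)^2\leq2^{1-j}\sum_{i\geq j}2^{-i}\,\EE_jd_i(w)^2. $$
Now apply (\ref{eq_H}) to the measure $\mu^{(j)}$ and the function $\partial_ah_j$. This function is centered, and its partial derivatives are the centered functions $\partial_{ab}g-\EE_j\partial_{ab}g(X)$. Summing over $a$ and taking expectations gives
$$ 4^j\,\EE|\nabla h_j(X)|^2\leq2\sum_{i\geq j}2^{j-i}\,\EE|S_{i+1}-S_i|^2. $$
It remains to sum over $j$ and to use $\sum_i\EE|S_{i+1}-S_i|^2\leq\|\nabla^2g\|^2$.
\end{proof}

The next lemma expresses the fact that the heat equation can be solved backwards for a polynomial.

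\begin{lemma}\label{lem_pair}
Let $q$ be a polynomial of degree at most two, with $\cF_j$-measurable coefficients having moments of all orders. Then for $f\in L^2(\mu)$,
$$ \left(\EE f(X)q(X)\right)^2\leq u_f(4^{-j-1})\cdot\EE\left[q(X)^2+4^{-j}|\nabla q(X)|^2+16^{-j}|\nabla^2q|^2\right]. $$
\end{lemma}

\begin{proof}
Let $\sigma=4^{-j}/3$. Then $\sigma(\theta_{4^{j+1}}-\theta_{4^j})=X+Z$, where $Z$ has density $\gamma_\sigma$ and is independent of $(X,\cF_j)$. The random variable
$$ \Xi=q(X+Z)-\frac\sigma2\Delta q=q(X)+\nabla q(X)\cdot Z+\frac12\left(\nabla^2q\,Z\cdot Z-\sigma\Delta q\right) $$
is $\cF_{j+1}$-measurable. Given $(X,\cF_j)$, its mean is $q(X)$ and its variance is $\sigma|\nabla q(X)|^2+\sigma^2|\nabla^2q|^2/2$. Thus
$$ \EE f(X)q(X)=\EE[f(X)\,\Xi]=\EE[\Xi\cdot\EE_{j+1}f(X)], $$
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_upper}]
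Set $q_0=g_0=g-h_0$, and $q_j=g_j-g_{j-1}=h_{j-1}-h_j$ for $j\geq1$. By Lemma \ref{lem_square} we have $g(X)=\sum_jq_j(X)$ in $L^2$. The numbers
$$ b_j^2=\EE\left[16^jq_j(X)^2+4^j|\nabla q_j(X)|^2+|\nabla^2q_j|^2\right] $$
satisfy
$$ \sum_jb_j^2\leq C\left(\|g\|^2+\|\nabla g\|^2+\|\nabla^2g\|^2\right)\leq C\|(\id-L)g\|^2, $$
by the same lemma, the martingale property of $(S_j)$, and (\ref{eq_bochner}). Lemma \ref{lem_pair} and the monotonicity of $u_f$ now give
$$ \langle f,g\rangle^2\leq\sum_j16^{-j}u_f(4^{-j-1})\cdot\sum_jb_j^2\leq C\int_0^1r\,u_f(r)\,dr\cdot\|(\id-L)g\|^2. $$
Since $(\id-L)C_c^\infty$ is dense in $L^2(\mu)$, this bounds $\|(\id-L)^{-1}f\|^2$, which is the first assertion.

For the second, let $B=\|(\id-L)^{-1/2}\nabla f\|$. For $g\in C_c^\infty$, by (\ref{eq_bochner}),
$$ \langle\nabla f,\nabla g\rangle\leq B\left(\|\nabla g\|^2+\|\nabla^2g\|^2\right)^{1/2}\leq B\left(\|\nabla g\|^2+\|Lg\|^2\right)^{1/2}. $$
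The inequality between the outer terms extends to $g=(\id-L)^{-1}f$. For this $g$, both $\langle\nabla f,\nabla g\rangle$ and $\|\nabla g\|^2+\|Lg\|^2$ equal $\int\lambda(1+\lambda)^{-1}d\nu_f$. This integral is therefore at most
$$ B^2=2\int_0^\infty e^{-2r}\|e^{rL}\nabla f\|^2\,dr\leq C\int_0^1\|e^{rL}\nabla f\|^2\,dr. \qedhere $$
\end{proof}

\section{Counting the coordinates near a maximum}\label{sec_example}

This section is devoted to Proposition \ref{prop_example}. For $\alpha\geq1$, consider the density
$$ \rho_\alpha(y)=\frac{\sinh\alpha}{2(\cosh\alpha+\cosh\alpha y)}\qquad(y\in\RR). $$
It is the density of the sum of a uniform variable on $[-1,1]$ and an independent logistic variable divided by $\alpha$. Hence $\rho_\alpha\leq1/2$, and its variance is $1/3+\pi^2/(3\alpha^2)\leq4$. The function
$$ -(\log\rho_\alpha)'(y)=\frac\alpha2\left(\tanh\frac{\alpha(y+1)}2+\tanh\frac{\alpha(y-1)}2\right) $$
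has a positive derivative, and it lies in $[\alpha/2,\alpha]$ for $y\geq2$.

Let $R$ be a parameter, which will be taken sufficiently large in terms of $T$, the $\alpha_j$ and the $w_j$. Set
$$ N_j=\left\lfloor\frac{w_j\alpha_je^R}{2\sinh\alpha_j}\right\rfloor,\qquad k_j(x,y)=\frac{\rho_{\alpha_j}(y)}{1+2e^{-2R-2x}\cosh(2\alpha_jy)}\qquad(x,y\in\RR). $$
The denominator is a sum of exponentials of affine functions, so $k_j$ is log-concave. It is even in $y$, and for all $x$,
\begin{equation}\label{eq_drift}
0\leq-\partial_y\log k_j\leq3\alpha_j\quad(y\geq0),\qquad-\partial_y\log k_j\geq\alpha_j/2\quad(y\geq2).
\end{equation}
We use the coordinates $x$ and $y_{ji}$, for $1\leq j\leq J$ and $1\leq i\leq N_j$. Define the probability measures $\bar\mu$ and $\mu^0$ by their densities,
$$ \bar\mu:\ \frac1{\mathcal Z_R}\,\gamma_1(x)\prod_{j,i}k_j(x,y_{ji}),\qquad\qquad\mu^0:\ \gamma_1(x)\prod_{j,i}\rho_{\alpha_j}(y_{ji}). $$
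The measure $\bar\mu$ is admissible, and its potential has a positive definite Hessian. Under $\bar\mu$, the $y_{ji}$ are independent given $x$.

Fix a smooth, non-decreasing function $\phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put
$$ \phi_j(y)=\phi(\alpha_j|y|-R),\qquad\Psi=\sum_{j,i}\phi_j(y_{ji}),\qquad I_j=\{y\,;\,-1\leq\alpha_j|y|-R\leq0\}. $$
Note that $\phi_j'$ vanishes outside $I_j$.

\begin{lemma}\label{lem_basic}
For large $R$ we have $\bar\mu\leq C\mu^0$, and
$$ N_j\,\bar\mu(y_{j1}\in I_j)\leq Cw_j,\qquad\var_{\bar\mu}(\Psi)\leq C,\qquad\cov_{\bar\mu}(\Psi,x)\geq c,\qquad C_P(\bar\mu)\leq C. $$
The covariance matrix of $\bar\mu$ is diagonal, with diagonal entries in $[c,C]$.
\end{lemma}

\begin{proof}
Let $y$ have density $\rho_{\alpha_j}$, and let $z=\alpha_j|y|-R$. The density of $z$, multiplied by $N_j$, is at most $w_je^{-z}$, and it tends to $w_je^{-z}$ as $R\to\infty$. Moreover, $1-k_j/\rho_{\alpha_j}$ is at most $\min\{1,2e^{2(z-x)}\}$, and for fixed $z$ the ratio $k_j/\rho_{\alpha_j}$ tends to $(1+e^{2(z-x)})^{-1}$. Write $Z_j(x)=\int k_j(x,y)\,dy\leq1$. By dominated convergence,
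$$ N_j(1-Z_j(x))\longrightarrow w_j\int_\RR\frac{e^{-z}e^{2(z-x)}}{1+e^{2(z-x)}}\,dz=\frac\pi2\,w_je^{-x}. $$
Consequently $\prod_jZ_j(x)^{N_j}\to\exp(-\frac\pi2e^{-x})$. Thus $\mathcal Z_R$ tends to a positive universal constant, and the density of $x$ under $\bar\mu$ tends pointwise to the probability density $m$ proportional to $\gamma_1(x)\exp(-\frac\pi2e^{-x})$. Since $k_j\leq\rho_{\alpha_j}$, we obtain $\bar\mu\leq C\mu^0$. In particular $\var_{\bar\mu}\leq C\var_{\mu^0}$.

We have $N_j\,\mu^0(\alpha_j|y_{j1}|-R\geq-1)\leq ew_j$. This gives the bound for $I_j$. It also shows that the mean and the variance of $\Psi$ under the product measure $\mu^0$ are at most $e$, whence $\var_{\bar\mu}(\Psi)\leq C$. Next,
$$ \EE_{\bar\mu}[\Psi\mid x]=\sum_j\frac{N_j}{Z_j(x)}\int\phi_jk_j\,dy\longrightarrow h(x):=\int_\RR\frac{\phi(z)e^{-z}}{1+e^{2(z-x)}}\,dz. $$
The product of $\EE_{\bar\mu}[\Psi\mid x]$ and the density of $x$ is at most $C\gamma_1(x)$, because $\bar\mu\leq C\mu^0$. Hence $\cov_{\bar\mu}(\Psi,x)\to\cov_m(h,x)$. This limit is a universal constant, and it is positive since $h$ is strictly increasing.

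A log-concave measure on the line has Poincar\'e constant at most $12$ times its variance \cite{B}. By tensorization, $C_P(\mu^0)\leq C$. Therefore every $1$-Lipschitz function has variance at most $C$ under $\bar\mu$. By E.~Milman's theorem \cite{M}, the Poincar\'e constant of a log-concave measure is at most a universal constant times the supremum of these variances.

Finally, the covariance matrix is diagonal because $\bar\mu$ is even in each $y_{ji}$. Since $\bar\mu\leq C\mu^0$, each coordinate has second moment at most $C$ and density at most $C$. Its variance thus lies in $[c,C]$.
\end{proof}

\begin{lemma}\label{lem_noise}
Let $t_0>0$, and let $R$ be large also in terms of $t_0$. Under $\bar\mu$, write $y=y_{j1}$ and $\tilde y=y+\sqrt tG$, where $G$ is an independent standard Gaussian variable. Then for $0<t\leq t_0$,
$$ \EE\left[\PP(y\in I_j\mid x,\tilde y)^2\right]\leq Ce^{-\alpha_j^2t/16}\,\PP(y\in I_j). $$
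\end{lemma}

\begin{proof}
Omit the index $j$, and let $I^+=I\cap(0,\infty)$, an interval of length $1/\alpha$. By symmetry, the left-hand side is at most
$$ 4\,\EE\left[\PP(y\in I^+\mid x,\tilde y)^2\right]=4\,\EE\left[1_{I^+}(y)\,\PP(y\in I^+\mid x,\tilde y)\right]. $$
Set $a=\alpha t/4$. For large $R$ we have $I^+-a\subseteq[2,\infty)$, so by (\ref{eq_drift}), $k(x,v-a)\geq e^{\alpha a/2}k(x,v)$ for $v\in I^+$. Bayes' formula yields
\begin{align*}
\PP(y\in I^+\mid x,\tilde y)&\leq\frac{\int_{I^+}k(x,v)\gamma_t(\tilde y-v)\,dv}{\int_{I^+}k(x,v-a)\gamma_t(\tilde y-v+a)\,dv}\\
&\leq\sup_{v\in I^+}\exp\left(-\frac{\alpha a}2+\frac{a(\tilde y-v)}t+\frac{a^2}{2t}\right).
\end{align*}
When $y,v\in I^+$ we have $\tilde y-v\leq1/\alpha+\sqrt tG$. The expectation of the last expression with respect to $G$ is then at most
$$ \exp\left(-\frac{\alpha a}2+\frac a{\alpha t}+\frac{a^2}t\right)=\exp\left(\frac14-\frac{\alpha^2t}{16}\right). \qedhere $$
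\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_example}]
Let $\sigma_0$ and $\sigma_j$ be the standard deviations of $x$ and of $y_{ji}$ under $\bar\mu$. They lie in $[c,C]$. Let $\mu$ be the law of the vector with coordinates $\xi=(x-\EE x)/\sigma_0$ and $y_{ji}/\sigma_j$. It is isotropic, with $C_P(\mu)\leq C$. Put $\psi=\Psi-\EE\Psi$, regarded as a function of the new coordinates.

We continue to compute in the old coordinates. There, the operator $L$ of $\mu$ acts on a function of $y_{ji}$ alone as $\sigma_j^2(\partial_y^2+\partial_y\log k_j\cdot\partial_y)$. In particular,
$$ L\psi=\sum_{j,i}F_j(x,y_{ji}),\qquad F_j=\sigma_j^2\,\frac{\partial_y(k_j\phi_j')}{k_j},\qquad|F_j|\leq C\alpha_j^2\,1_{I_j}(y), $$
by (\ref{eq_drift}). The functions $\psi$ and $L\psi$ are smooth and bounded, so by essential self-adjointness $\psi$ is in the domain of $L$.

\medskip\noindent\emph{The spectral mass.} We have $\|\xi\|=\|\nabla\xi\|=1$, hence $\|(\id-E_\Lambda)\xi\|\leq\Lambda^{-1/2}$. By Lemma \ref{lem_basic},
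$$ c\leq\langle\psi,\xi\rangle\leq\|E_\Lambda\psi\|+C\Lambda^{-1/2}. $$
For a large universal $\Lambda$, this gives $\nu_\psi([0,\Lambda])\geq c^2/4$. Since $\psi$ is centered, $\nu_\psi$ has no mass below $1/C_P(\mu)\geq c$.

\medskip\noindent\emph{The case $p=2$ of (\ref{eq_decay}).} Noise of variance $r$ in the new coordinates amounts to noise of variance $\sigma_j^2r$ in $y_{ji}$. Denote the noisy coordinates by $\tilde y_{ji}$. Revealing $x$ in addition can only increase the $L^2$-norm of a conditional expectation. Given $x$, the pairs $(y_{ji},\tilde y_{ji})$ are independent, and each $F_j(x,y_{ji})$ has mean zero. Therefore
\begin{align*}
U_2(r)&\leq\sum_jN_j\,\EE\left(\EE[F_j(x,y_{j1})\mid x,\tilde y_{j1}]\right)^2\\
&\leq C\sum_jN_j\,\alpha_j^4\,\EE\left[\PP(y_{j1}\in I_j\mid x,\tilde y_{j1})^2\right].
\end{align*}
Lemmas \ref{lem_noise} and \ref{lem_basic} give (\ref{eq_decay}) for $0<r\leq T$. The case $r=0$ follows by continuity.

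\medskip\noindent\emph{The case $p=1$ of (\ref{eq_decay}).} The function $\psi$ does not depend on $x$, and the $(j,i)$ component of $\nabla\psi$ is bounded in absolute value by $C\alpha_j\chi_{ji}$, where $\chi_{ji}=1_{I_j}(y_{ji})$. Set
$$ \Phi=\cosh(\alpha_jy_{ji}/4),\qquad\kappa=\sigma_j^2\alpha_j^2/16,\qquad b=2\cosh(\alpha_j/2). $$
By (\ref{eq_drift}), $L\Phi\leq\kappa\Phi$ everywhere, and $L\Phi\leq\kappa(\Phi-2|\sinh(\alpha_jy_{ji}/4)|)\leq\kappa(2-\Phi)$ when $|y_{ji}|\geq2$. Hence $L\Phi\leq\kappa(b-\Phi)$ everywhere. The diffusion generated by $L$ does not explode, as its drift grows at most linearly. It\^o's formula and Fatou's lemma thus give $e^{rL}\Phi\leq e^{-\kappa r}\Phi+b$.

Where $\chi_{ji}=1$, the function $\Phi$ lies between $\cosh((R-1)/4)$ and $e^{1/4}\cosh((R-1)/4)$. At such points, for $r\leq2T$ and large $R$,
$$ e^{rL}\chi_{ji}\leq e^{1/4}e^{-\kappa r}+\frac b{\cosh((R-1)/4)}\leq2e^{-\kappa r}. $$
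Consequently, for $r\leq T$,
$$ U_1(r)\leq C\sum_{j,i}\alpha_j^2\,\langle e^{2rL}\chi_{ji},\chi_{ji}\rangle\leq C\sum_jw_j\,\alpha_j^2\,e^{-c\alpha_j^2r}. \qedhere $$
\end{proof}

\section{Passing to linear functions}\label{sec_linear}

We adapt the suspension of \cite{BKL}, which turns a function of many independent copies of $X$ into an additional coordinate. Here the new coordinate is made very thin, so that it affects neither the profile nor the spectral measure.

\begin{proof}[Proof of Proposition \ref{prop_linear}]
By (\ref{eq_perturb}) we may assume that $f$ is a centered function in $C_c^\infty$. Since $\nabla^2V>0$, there is $\kappa>0$ such that $V\pm\kappa f$ are convex. Replacing $\mu$ by $\mu^{\otimes M}$ and $f$ by $M^{-1/2}\sum_{i\leq M}f(x^{(i)})$ preserves $u_f$ and $\nu_f$, and it multiplies $\kappa$ by $\sqrt M$. Given $\eps>0$, we may thus assume that $V\pm f/\eps$ are convex, and that $f$ is smooth, bounded and Lipschitz.

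Let $X$ have law $\mu$, and let $\zeta$ be independent of $X$ with density $1/(\pi\cosh t)$. For $\sigma>0$, let $\mu^\sigma$ be the law of $(X,\sigma(f(X)+\eps\zeta))$. Up to an additive constant, its potential is
$$ V(x)+\log\cosh t,\qquad t=\frac{y/\sigma-f(x)}\eps. $$
The Hessian of this function is the sum of a positive semi-definite matrix of rank one and of $\nabla^2V-\tanh(t)\nabla^2f/\eps\geq0$. Hence $\mu^\sigma$ is admissible. The linear function $\ell=y/\sigma$ is centered, and $\|\ell-f\|_{L^2(\mu^\sigma)}\leq C\eps$.

Write $u^\sigma$ and $\nu^\sigma$ for the profile and the spectral measure of $f(x)$ with respect to $\mu^\sigma$. By (\ref{eq_perturb}) and a diagonal argument, it suffices to show that $u^\sigma\to u_f$ and $\nu^\sigma\to\nu_f$ as $\sigma\to0$, with $\eps$ fixed.

Fix $r>0$, and let $G'$ be the additional Gaussian coordinate. The law of $(X,X+\sqrt rG,\sigma\ell+\sqrt rG')$ converges in total variation to that of $(X,X+\sqrt rG,\sqrt rG')$. Since $f$ is bounded, the minimal mean square error in estimating $f(X)$ from the last two components converges. Thus $u^\sigma(r)\to u_f(r)$, and also $u^\sigma(0)=u_f(0)$. The functions are monotone and the limit is continuous, so the convergence is locally uniform.

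For the spectral measures we use the variational formula
$$ \int\frac{d\nu_f(\lambda)}{z+\lambda}=\sup_g\left\{2\langle f,g\rangle-z\|g\|^2-\|\nabla g\|^2\right\}\qquad(z>0). $$
Test functions depending only on $x$ show that this transform is at least as large for $\nu^\sigma$ as for $\nu_f$. Conversely, given a test function $\tilde g(x,y)$, put $g(x)=\EE\,\tilde g(x,\sigma(f(x)+\eps\zeta))$. With $K=1+\sigma\sup|\nabla f|$, and with norms of $\tilde g$ taken in $L^2(\mu^\sigma)$,
$$ \langle f,g\rangle=\langle f,\tilde g\rangle,\qquad\|g\|\leq\|\tilde g\|,\qquad\|\nabla g\|\leq K\|\nabla\tilde g\|. $$
Hence the transform of $\nu^\sigma$ is at most $K^2$ times that of $\nu_f$. The Stieltjes transforms therefore converge for all $z>0$. The total masses are equal, and weak convergence follows.
\end{proof}

\section{Proofs of the main results}\label{sec_proof}

It remains to split a profile into exponentials and to distribute them among the prescribed frequencies.

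\begin{lemma}\label{lem_split}
Let $p\in\{1,2\}$, let $u$ be a profile, and let $m_k,s_k>0$ be finitely many numbers with
\begin{equation}\label{eq_hyp}
\sum_km_k\min\{s,s_k\}^p\leq\int_0^sr^{p-1}u(r)\,dr\qquad\text{for all }s>0.
\end{equation}
Then there are finitely many $a_{jk}\geq0$ and $\tau_{jk}\in(0,s_k]$ such that
$$ \sum_{j,k}a_{jk}e^{-r/\tau_{jk}}\leq u(r)\quad\text{for all }r\geq0,\qquad\sum_ja_{jk}(\tau_{jk}/s_k)^p\geq c\,m_k\quad\text{for all }k. $$
\end{lemma}

\begin{proof}
Normalize $u(0)=1$, and set $S=\max_ks_k$ and $v(r)=u(r)e^{-r/S}$. Define $r_j$ by $v(r_j)=e^{-j}$ for $j\geq0$, and put $\tau_j=(r_{j+1}-r_j)/2\leq S$. By log-convexity, the sequence $(\tau_j)$ is non-decreasing. If $r\in[r_i,r_{i+1}]$ and $j<i$, then $r\geq2(i-j)\tau_j$. Hence
\begin{equation}\label{eq_exp}
\sum_je^{-j}e^{-r/\tau_j}\leq\sum_{j<i}e^{-i}e^{-(i-j)}+\sum_{j\geq i}e^{-j}\leq Ce^{-i}\leq Cu(r).
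\end{equation}

Let $s\leq S$ and $l_j=\min\{s,2\tau_j\}$. The set $[r_j,r_{j+1}]\cap[0,s]$ has length at most $l_j$, and its points do not exceed $\sum_{i\leq j}l_i$. Since $u\leq ev$ on $[0,S]$,
$$ \int_0^sr^{p-1}u(r)\,dr\leq e\sum_je^{-j}l_j\Big(\sum_{i\leq j}l_i\Big)^{p-1}\leq C\sum_je^{-j}l_j^p. $$
For $p=2$, the last step is Young's convolution inequality, after writing $e^{-j}l_il_j=e^{-(j-i)/2}(e^{-i/2}l_i)(e^{-j/2}l_j)$. The terms with $j>J$ contribute at most $e^{-J}s^p$ to the last sum, while $l_0\geq s\tau_0/S$. For large $J$ we may thus discard them, uniformly in $s\leq S$. Together with (\ref{eq_hyp}), this gives
\begin{equation}\label{eq_order}
\sum_km_k\min\{s,s_k\}^p\leq C_1\sum_{j\leq J}e^{-j}\min\{s,\tau_j\}^p.
\end{equation}
This holds for all $s>0$, since the left-hand side is constant for $s\geq S$.

We claim that there are $a_{jk}\geq0$ with $\sum_ka_{jk}=e^{-j}$ for $j\leq J$, and with
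$$ \sum_ja_{jk}\min\{1,\tau_j/s_k\}^p\geq\frac{m_k}{2C_1}\qquad\text{for all }k. $$
By the separation theorem, it suffices to check that for any numbers $y_k\geq0$,
\begin{equation}\label{eq_dual}
\sum_ky_km_k\leq2C_1\sum_{j\leq J}e^{-j}\varphi(\tau_j^p),\qquad\text{where}\quad\varphi(t)=\max_k\,y_k\min\{1,t/s_k^p\}.
\end{equation}
We use a standard device from interpolation theory. The function $\varphi$ is non-decreasing and $\varphi(t)/t$ is non-increasing, so $\varphi(t')\leq\varphi(t)(1+t'/t)$ for all $t,t'>0$. Its least concave majorant $\hat\varphi$ on $[0,\infty)$ thus satisfies $\varphi\leq\hat\varphi\leq2\varphi$. Moreover, $\hat\varphi$ is piecewise linear, vanishes at zero and is eventually constant. It is therefore a non-negative combination of functions $t\mapsto\min\{s^p,t\}$. By (\ref{eq_order}),
$$ \sum_ky_km_k\leq\sum_km_k\,\hat\varphi(s_k^p)\leq C_1\sum_{j\leq J}e^{-j}\hat\varphi(\tau_j^p), $$
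which proves (\ref{eq_dual}) and the claim. Finally, take $\tau_{jk}=\min\{\tau_j,s_k\}$ and divide the $a_{jk}$ by the constant in (\ref{eq_exp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
For (i), a dilation reduces matters to $s=1$. Then use Proposition \ref{prop_upper} and the inequality $\min\{1,1/\lambda\}\leq2/(1+\lambda)$.

For (ii), let $p\in\{1,2\}$ and suppose that $\nu=\sum_km_k\delta_{1/s_k}$ satisfies (\ref{eq_hyp}). For each $k$, apply Corollary \ref{cor_block} with $\lambda=1/s_k$ and with the numbers $a_{jk},\tau_{jk}$ of Lemma \ref{lem_split}, omitting zero weights. Let $\mu$ be the product of the resulting measures and $\psi$ the sum of the resulting functions. By additivity,
\begin{equation}\label{eq_both}
U_p\leq u\ \text{ on }[0,T],\qquad\omega_p([0,\lambda])\geq c\,\nu([0,\lambda])\ \text{ for all }\lambda>0.
\end{equation}
If $\nu$ has a single atom, there is only one factor and the covariance is scalar. Taking $p=2$ and $f=L\psi$ proves (ii), apart from the assertion about linear functions.

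For that assertion, note that $u/2$ and $\sum_k(m_k/8)\delta_{1/(2s_k)}$ also satisfy the hypothesis of (ii). Let $\mu$ and $f$ be constructed as above for this pair. We have $\nabla^2V>0$, so Proposition \ref{prop_linear} applies. For large $i$ we get $u_{\ell_i}\leq u$ on $[0,T]$. By weak convergence, for each of the finitely many $k$,
$$ \liminf_{i\to\infty}\nu_{\ell_i}([0,1/s_k))\geq\nu_f([0,1/(2s_k)])\geq\frac c8\,\nu([0,1/s_k]). $$
Hence $\ell_i$ has the required properties for large $i$, with $c/16$ in place of $c$.
\end{proof}

The function $s\mapsto s^{-p}\int_0^sr^{p-1}u(r)\,dr$ is non-increasing. Therefore (\ref{eq_hyp}) holds for a single atom at $\lambda$ of mass
\begin{equation}\label{eq_atom}
m=\lambda^p\int_0^{1/\lambda}r^{p-1}u(r)\,dr.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor_single}]
Write $D=\log(e/\delta)$. By log-convexity, $u_f(r)\leq\delta^{r/s}\leq e^{1-Dr/s}$ for $r\leq s$, while $u_f(r)\leq\delta$ for $r\geq s$. Applying (\ref{eq_main}) at time $1/\lambda$ gives
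$$ \langle E_\lambda f,f\rangle\leq C\lambda^2\int_0^{1/\lambda}r\,u_f(r)\,dr\leq C\left(\delta+(s\lambda/D)^2\right), $$
and the left-hand side is also at most one. Since $e^{-t}\leq\min\{1,1/t\}^2$, applying (\ref{eq_main}) at time $s$ gives $\langle e^{sL}f,f\rangle\leq C/D^2$.

For the lower bounds, take $u(r)=\max\{\delta,\delta^{r/s}\}$ and $T=s$. This profile is at least $\delta$ everywhere and at least $1/e$ on $[0,s/D]$. For $p=2$, the mass in (\ref{eq_atom}) is thus at least $c\min\{1,\delta+(s\lambda/D)^2\}$. Theorem \ref{thm_main}(ii) gives the first lower bound, under either of the two restrictions. The second follows by choosing $\lambda=1/s$, since $e^{sL}\geq e^{-1}E_{1/s}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_average}]
For $z>0$, inequality (\ref{eq_main}) at time $1/z$ yields
$$ \int_0^\infty se^{-zs}\langle e^{sL}f,f\rangle\,ds=\int\frac{d\nu_f(\lambda)}{(z+\lambda)^2}\leq C\int_0^\infty se^{-zs}u_f(s)\,ds. $$
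This is the case $\beta=2$. The case $\beta<2$ follows by integrating against $(z-1)^{1-\beta}\,dz$ over $(1,\infty)$.

Now let $\beta>2$ and $0<\tau<1$. Apply Theorem \ref{thm_main}(ii) with $u(r)=e^{-r/\tau}$, $T=1$, and the atom (\ref{eq_atom}) at $\lambda=1$, whose mass is at least $c\tau^2$. For the resulting $f$,
$$ \int_0^\infty s^{\beta-1}e^{-s}u_f(s)\,ds\leq\Gamma(\beta)\left(\tau^\beta+e^{-1/\tau}\right), $$
whereas
$$ \int_0^\infty s^{\beta-1}e^{-s}\langle e^{sL}f,f\rangle\,ds\geq c\,2^{-\beta}\,\Gamma(\beta)\,\tau^2. $$
The ratio of the two integrals tends to zero with $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gradient}]
By dilation we may assume that $s=1$. The function $r\mapsto\|e^{rL}\nabla f\|^2$ is log-convex by the spectral theorem, so it is at most $\delta^r$ on $[0,1]$. By Proposition \ref{prop_upper},
$$ \|\nabla e^Lf\|^2=\int\lambda e^{-2\lambda}\,d\nu_f\leq\int\frac{\lambda\,d\nu_f}{1+\lambda}\leq C\int_0^1\delta^r\,dr\leq\frac C{\log(e/\delta)}. $$
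Conversely, use (\ref{eq_both}) with $p=1$, $u(r)=\delta^r$, $T=1$, and the atom (\ref{eq_atom}) at $\lambda=1$. Then $\mu$ has a scalar covariance matrix, $\|\nabla\psi\|\leq1$ and $\|e^L\nabla\psi\|^2\leq\delta$, while
$$ \|\nabla e^L\psi\|^2\geq e^{-2}\omega_1([0,1])\geq\frac c{\log(e/\delta)}. \qedhere $$
\end{proof}

\begin{remark}
The two options in Theorem \ref{thm_main}(ii) cannot be combined. If $\mu$ is isotropic and $\ell$ is linear of norm one, then linear estimation shows that $u_\ell(s)\geq1/(1+s)$. The KLS theorem \cite{BKL} states that $C_P(\mu)\leq C$, and so $\langle e^{sL}\ell,\ell\rangle\leq e^{-cs}\leq Cu_\ell(s)$. Thus (\ref{eq_conj}) does hold up to a constant for linear functions of isotropic measures, the case to which (\ref{eq_KL}) is applied in \cite{KL}.
\end{remark}

\begin{remark}
The finite horizon $T$ in Theorem \ref{thm_main}(ii) is necessary. A non-zero $f\in L^2(\mu)$ has a non-zero scalar product with some polynomial $q$, since $\mu$ has an exponential moment. We may write $q=P_sq_s$ for a polynomial $q_s$ whose norm in $L^2(\mu*\gamma_s)$ grows polynomially in $s$. Hence $u_f(s)$ cannot decay faster than every power of $s$. The dimension of our examples depends on $u$, $\nu$ and $T$, and we have not determined the optimal estimates in a fixed dimension.
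\end{remark}

\end{document}
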